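# Statistical and Computational Limits of Frequency-Specific Change Point Detection for High Dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural break may involve few series, and the linear combination that reveals it may differ from one frequency to the next. We determine how strong such a break must be, and how precisely it can be dated. The data are piecewise stationary and Gaussian, with a well-conditioned covariance matrix and negligible dependence at long lags. Let $n$ be the minimal spacing. Let $\kappa$ be the root mean square, over frequencies, of the $k$-sparse spectral norm of the increment, smoothed at bandwidth $R$ and restricted to $K$ of the $p$ series. Suppose that $k\ge2$, $\kappa$ is small, the series length is polynomial in $n$, and $R\log^2p$ is polynomially smaller than $n$. Then, up to one logarithmic factor, the detection boundary is $n\kappa^2\asymp\min\{kR,K^{3/2}\sqrt R,p\sqrt R\}$. We find the minimax localization error up to constants, outside logarithmic windows around these three values. It can fall by a polynomial factor when the activated series become learnable, and again when the projections do. One adaptive algorithm attains all the rates. Polynomial time detection is possible at $\min\{k^2R,K^2\sqrt R,p\sqrt R\}$, up to a logarithm. For polynomially related parameters with $pR\le n$, this has the best possible exponent under the planted clique conjecture if $K=p$, and under its hypergraph version for general $K$.

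## 1 Introduction

Long multichannel recordings are seldom stationary, and many of their breaks affect the spectrum while leaving the mean intact. Methods for such breaks have been developed by Cho and Fryzlewicz (2015), Preuss et al. (2015) and Schröder and Ombao (2019), among others. Zhang and Chan (2023) asked three questions about a high dimensional spectral break: when it occurs, which series it activates, and at which frequencies. They estimate one sparse projection per frequency by tensor decomposition and add up the projected CUSUM statistics. Under an eigengap and a good initial value, they prove consistency, with a localization error proportional to the bandwidth $R$.

Their formulation raises a question that has no counterpart for a single covariance matrix. Many frequencies supply evidence for the same break, but each brings its own unknown direction. How much of this evidence can be pooled, and must the directions be learned first?

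Several special cases are understood.

- For one covariance matrix, the statistical and computational thresholds for a sparse spike are of orders $k$ and $k^2$, up to logarithms (Berthet and Rigollet, 2013a,b; Cai et al., 2015). Change point versions are given by Wang et al. (2021) and Moen (2024).
- Dense covariance alternatives are treated by Li and Chen (2012) and Cai and Ma (2013), and sparse submatrices by Butucea and Ingster (2013) and Ma and Wu (2015).
- For scalar series, Nadin et al. (2026) obtain minimax rates for comparing two spectral densities.

To our knowledge, the limits for a direction that varies with frequency have not been determined.

We give them for Gaussian data, under the assumptions of Sections 2 and 4. Write $\mathcal E=n\kappa^2$ for the energy of a break. In the table, $\gg$ allows one logarithmic factor, $\ll$ allows a constant, and the errors are exact up to constants.

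| Energy | What can be learned | Minimax localization error |
|---|---|---|
| $\mathcal E\gg kR$ | projections and series | $R+\kappa^{-2}$ |
| $K^{3/2}\sqrt R\ll\mathcal E\ll kR$ | series | $R+\kappa^{-2}K^2R/\mathcal E$ |
| $p\sqrt R\ll\mathcal E\ll\min\{kR,K^{3/2}\sqrt R\}$ | presence of the break | $R+\kappa^{-2}p^2R/\mathcal E$ |
| $\mathcal E\ll\min\{kR,K^{3/2}\sqrt R,p\sqrt R\}$ | nothing | at least of order $n$ |

Theorem 3 makes the middle column precise for large $k$ and $p/K$. In the second and third rows a break can be found and dated, although no estimated projections retain its signal. The bandwidth enters the optimal error additively. Theorem 4 describes what survives when computation is restricted to polynomial time.

Our method borrows the frequency-specific projection from Zhang and Chan (2023), thresholding from Cho and Fryzlewicz (2015), and sample splitting from Wang and Samworth (2018) and Wang et al. (2021). The lower bounds start from the usual second moment calculation. Localization requires a further step, because it concerns energies at which the second moment diverges. We use the monotonicity of conditional entropy in a stationary sequence to turn the logarithm of that moment into a bound on localization.

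Section 2 states the problem, Section 3 the method, and Section 4 the results. Section 5 discusses limitations. All proofs are in the Supplementary Material.

### 1.1 Notation

For a matrix $B$, $\|B\|$ and $\|B\|_F$ are the operator and Frobenius norms. The matrix $B_S$ agrees with $B$ on $S\times S$ and is zero elsewhere. For Hermitian $B$, let
$$\rho(B,k)=\max\{|\gamma^HB\gamma|:\gamma\in\mathbb C^p,\ \|\gamma\|=1,\ \|\gamma\|_0\le k\}.$$

For functions $w(\omega)=\sum_mw_me^{-\mathrm im\omega}$ with real $p\times p$ coefficients $w_m=w_{-m}^\top$, put
$$\langle w,w'\rangle=\sum_m\operatorname{tr}(w_m^\top w'_m),\qquad\|w\|_2^2=\langle w,w\rangle,\qquad\|w\|_\infty=\sup_\omega\|w(\omega)\|.$$
We call $w$ a *filter of order $R$* if $w_m=0$ for $|m|\ge R$. In that case $\|w\|_\infty\le\sqrt{2R}\|w\|_2$.

The Bartlett smoothing $w^{[R]}$ has coefficients $(1-|m|/R)_+w_m$. It is convolution with the Fejér kernel, so it is self-adjoint and contracts both norms. The symbol $\operatorname{ave}$ denotes the average over $\Omega_R=\{\pi j/R:-R<j\le R\}$.

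## 2 Main problem

Let $X_1,\dots,X_N\in\mathbb R^p$, $p\ge2$, be centered and jointly Gaussian, with change points $0=\tau_0<\dots<\tau_{Q+1}=N$, where $Q\ge0$. The $q$-th segment is a stretch of a stationary process with spectrum
$$f_q(\omega)=\sum_m\Gamma_q(m)e^{-\mathrm im\omega},\qquad\Gamma_q(m)=\mathbb EX_tX_{t-m}^\top.$$
The increments are $g_q=f_{q+1}-f_q$. A *configuration* consists of the law of the data together with these change points and spectra.

**Assumption 1.** For a known integer $n$ and a known constant $M\ge2$:

(i) every segment has length at least $n$;

(ii) $\|f_q\|_\infty\le M$ for all $q$, and the covariance matrix of the whole sample has eigenvalues in $[M^{-1},M]$;

(iii) $\|\operatorname{Cov}(X_s,X_t)\|_F\le MN^{-2}$ whenever $|s-t|\ge n/500$.

The spectra are unknown and need not be sparse. Different segments may be dependent. The lower eigenvalue bound can always be enforced by adding independent white noise, which leaves the increments unchanged.

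For $1\le k\le K\le p$, we measure an increment by
$$\kappa_{k,K,R}(g)^2=\max_{|S|=K}\operatorname{ave}\ \rho\big(g^{[R]}_S(\omega),k\big)^2.\tag{2.1}$$
Thus each frequency may use its own $k$ series, chosen from a common pool of $K$. Taking $K=k$ fixes the series and lets only their loadings vary. Taking $K=p$ lets the series vary freely, as in Zhang and Chan (2023).

**Assumption 2.** $\kappa_{k,K,R}(g_q)\ge\kappa>0$ for $q=1,\dots,Q$.

No eigengap, rank or smoothness condition is imposed. Assumption 1 gives $\|g_q\|_\infty\le M$, and hence $\kappa\le M$. Zhang and Chan define $\rho$ with real vectors, which restricts attention to the co-spectrum. Our upper bounds cover that case, and our lower bounds use real increments.

As an example, suppose that at the break an independent white factor of variance $\lambda$ enters $k$ series, with loadings $k^{-1/2}$ and distinct delays $d_i\in[0,R/2]$. Then $g=\lambda\gamma\gamma^H$, where $\gamma_i(\omega)=k^{-1/2}e^{-\mathrm id_i\omega}$ on those series. Hence $\kappa_{k,k,R}(g)\ge\lambda/2$, whereas the covariance matrix moves by only $\lambda/k$ in operator norm.

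## 3 Methodology

We learn candidate filters from two pairs of windows, validate them on a third pair, and date the break in a central window. Put
$$\ell=\log(pN),\qquad R_{\max}=\frac{n}{1000\,\ell^2},\qquad\zeta=C_1\sqrt{\ell/n},\qquad\eta_k=C_1\sqrt{kR\ell/n},$$
where $C_1$ is a large constant depending on $M$.

### 3.1 Filtered series and spectral contrasts

A filter $w$ reduces the panel to the scalar series
$$Z_t(w)=\sum_mX_t^\top w_mX_{t-m}.$$
Its mean is $\langle w,f_q\rangle$ whenever all the times involved lie in segment $q$.

For a center $t_0$ and a scale $b$, define $I_0=(t_0-b,t_0+b]$ and, for $i=1,2,3$,
$$I_i^-=(t_0-(2i+1)b,\ t_0-2ib],\qquad I_i^+=(t_0+2ib,\ t_0+(2i+1)b].$$
Let $\bar Z_i^\pm(w)$ be the average of $Z_t(w)$ over $I_i^\pm$. The Bartlett estimate of the increment from the $i$-th pair is the filter $\hat g_i$ of order $R$ determined by
$$\langle w,\hat g_i\rangle=\bar Z_i^+(w^{[R]})-\bar Z_i^-(w^{[R]})\quad\text{for all }w.$$

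Given Hermitian matrices $h(\omega)$, $\omega\in\Omega_R$, let $\mathcal Fh$ be the filter with coefficients $(1-|m|/R)_+\operatorname{Re}\operatorname{ave}\{h(\omega)e^{\mathrm im\omega}\}$. The discrete Parseval identity gives
$$\langle\mathcal Fh,g\rangle=\operatorname{ave}\operatorname{tr}(hg^{[R]}),\qquad\|\mathcal Fh\|_2^2\le\operatorname{ave}\|h\|_F^2.\tag{3.1}$$

### 3.2 Candidate filters

For all integers $R\le R_{\max}$ and $k,K\le p$, form the following filters of order $R$.

**(P) Frequency-specific projection.** Let $\hat\gamma(\omega)$ attain $\rho(\hat g_1(\omega),k)$, and put $\hat\lambda=\hat\gamma^H\hat g_1\hat\gamma$. Take $\mathcal Fh$ with $h=\hat\lambda\hat\gamma\hat\gamma^H\,\mathbb I(|\hat\lambda|>2\eta_k)$.

**(S) Selection of series.** Take $(\hat g_{1,\hat S})^{[R]}$, where $\hat S$ maximizes
$$\frac{\langle\hat g_{1,S},\hat g_2\rangle}{\|\hat g_{1,S}\|_2+K\sqrt{R/n}}\quad\text{over }|S|=K.\tag{3.2}$$

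**(T) Entrywise thresholding.** Take $\mathcal Fh$, where $h(\omega)$ keeps the entries of $\hat g_1(\omega)$ whose modulus exceeds $2\eta_2$.

Discard the zero candidates and rescale the others to $\|w\|_2=1$. A candidate is *accepted* if
$$\hat\mu(w):=\bar Z_3^+(w)-\bar Z_3^-(w)>10\zeta.$$

### 3.3 Change points estimation

**Algorithm 1.**

1. Set $b_1=\lfloor n/200\rfloor$. Flag each multiple $t_0\in[8b_1,N-8b_1]$ of $b_1$ at which some candidate is accepted at scale $b_1$.
2. Split the flagged centers into groups at every gap longer than $16b_1$. Let $\hat Q$ be the number of groups.
3. For each group, take its first center $t_0$ and recompute the candidates at scale $b=20b_1$. Choose the accepted candidate $\hat w$, of order $\hat R$, that minimizes $\hat R+\hat\mu(\hat w)^{-2}$. If this is not possible, return $t_0$.
4. Put $Z_u=Z_u(\hat w)$ and $\hat z=\{\bar Z_3^+(\hat w)+\bar Z_3^-(\hat w)\}/2$. Return a minimizer over $|t-t_0|\le b/2$ of
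$$V(t)=\max\Big\{\max_{t_0-b\le s\le t-\hat R}\ \sum_{s<u\le t-\hat R}(Z_u-\hat z),\ \ \max_{t+\hat R\le s\le t_0+b}\ \sum_{t+\hat R<u\le s}(\hat z-Z_u)\Big\}.$$

The criterion omits the $2\hat R$ terms around $t$. At the true break, the means of those terms depend on unknown covariances between segments.

The *fast version* uses only (T), and (S) with $K\in\{2,p\}$. Its running time is polynomial in $p$ and $N$.

## 4 Theoretical properties

Define
$$\mathcal E=n\kappa^2,\qquad\epsilon(D)=R+\frac1{\kappa^2}\Big(1+\frac D{\mathcal E}\Big),$$
$$\mathcal E_{\rm stat}=\min\{kR,K^{3/2}\sqrt R,p\sqrt R\},\qquad\mathcal E_{\rm comp}=\min\{k^2R,K^2\sqrt R,p\sqrt R\}.$$
Constants in the upper bounds depend only on $M$, and $C_0$ denotes a sufficiently large one.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $1\le R\le R_{\max}$ and $\mathcal E\ge C_0\ell\,\mathcal E_{\rm stat}$. Then Algorithm 1 gives $\hat Q=Q$ with probability at least $1-C/N$. For each $q$ and $x\ge1$,*
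$$\mathbb P\{\hat Q=Q,\ |\hat\tau_q-\tau_q|>x\,\epsilon(D)\}\le Cx^{-2}+C/N,\tag{4.1}$$
*where one may take*

- *$D=0$ if $\mathcal E\ge C_0\ell kR$;*
- *$D=K^2R$ if $\mathcal E\ge C_0\ell K^{3/2}\sqrt R$;*
- *$D=p^2R$ if $\mathcal E\ge C_0\ell p\sqrt R$.*

*The parameters $(k,K,R,\kappa)$ need not be known and may depend on $q$.*

The converse requires some restrictions on the parameters.

**Assumption 3.** We have $k\ge2$ and $\kappa\le\kappa_0$, where $\kappa_0$ is a small absolute constant. For a fixed $a\ge2$, we have $3n\le N\le n^a$, $R\le n^{1-1/a}$ and $n\ge n_0(a)$.

Let $\mathcal P$ be the set of configurations with $Q=1$ that satisfy Assumptions 1 and 2.

**Theorem 2.** *Under Assumption 3, the following hold with an absolute constant $c>0$.*

*(i) If $\mathcal E\le c\,\mathcal E_{\rm stat}$, then for every test of standard white noise against $\mathcal P$, the type I error and the maximal type II error sum to at least $1/2$.*

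*(ii) Every estimator satisfies*
$$\sup_{\mathcal P}\mathbb P\big[|\hat\tau-\tau_1|\ge c\min\{n,\epsilon(D)\}\big]\ge1/3.$$
*Here one may always take $D=0$. One may take $D=K^2R$ if $\mathcal E\le ckR$, and $D=p^2R$ if $\mathcal E\le c\min\{kR,K^{3/2}\sqrt R\}$.*

All four regimes occur. Take $n=p^3$, $N=3n$, $R=p$, $k=K\asymp p^{3/4}$ and $\mathcal E=p^e$. Detection is impossible for $e<3/2$. Beyond that, the minimax error is of order
$$p^{6-2e}\ \ (\tfrac32<e<\tfrac{13}8),\qquad p^{11/2-2e}\ \ (\tfrac{13}8<e<\tfrac74),\qquad p^{3-e}\ \ (\tfrac74<e\le2).$$
Its exponent is discontinuous. It drops from $11/4$ to $9/4$ at $e=13/8$, and from $2$ to $5/4$ at $e=7/4$. The next theorem identifies what becomes learnable at these two points.

**Theorem 3.** *Consider the class $\mathcal P$ with $(k,K,R)$ known, and write $g=g_1$. For the positive statements, assume $R\le R_{\max}$. For the negative ones, impose Assumption 3; they hold even if $\tau_1=N-n$ is known.*

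*(i) If $\mathcal E\ge C_0\ell kR$, there are estimated unit vectors with $\operatorname{ave}|\hat\gamma^Hg^{[R]}\hat\gamma|^2\ge\kappa^2/4$ with probability at least $1-C/N$. At any energy, all estimated unit vectors satisfy*
$$\inf_{\mathcal P}\mathbb E\operatorname{ave}|\hat\gamma^Hg^{[R]}\hat\gamma|^2\le C\kappa^2\Big(\frac{\mathcal E}{kR}+\frac1k+\frac1n\Big).$$

*(ii) If $\mathcal E\ge C_0\ell\min\{kR,K^{3/2}\sqrt R\}$, there is an estimated set $\hat S$ of $K$ series with $\|g^{[R]}_{\hat S}\|_2\ge c\kappa$ with probability at least $1-C/N$. If $\mathcal E\le c\min\{kR,K^{3/2}\sqrt R\}$, every estimated set of $K$ series satisfies*
$$\inf_{\mathcal P}\mathbb E\|g^{[R]}_{\hat S}\|_2^2\le C\kappa^2\big[\{\log(ep/K)\}^{-1/2}+n^{-1}\big].$$

Candidates (P) and (S) require a search over subsets. To decide whether this can be avoided, we use a standard hardness hypothesis.

**Conjecture $\mathrm{PC}_d$.** Fix $\delta>0$. Under the null hypothesis, each $d$-subset of $\nu$ vertices is an edge independently with probability $1/2$. Under the alternative, all $d$-subsets of a uniformly chosen set of $r\le\nu^{1/2-\delta}$ vertices are added. No randomized polynomial time test has both errors tending to zero along a sequence with $\nu\to\infty$.

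The case $d=2$ is the planted clique conjecture. For $d\ge3$, see Zhang and Xia (2018) and Luo and Zhang (2022). As is customary in such reductions, algorithms may use real arithmetic and sample from explicit continuous densities.

**Theorem 4.** *(i) Suppose Assumptions 1 and 2 hold, $R\le R_{\max}$ and $\mathcal E\ge C_0\ell\,\mathcal E_{\rm comp}$. Then the fast version gives $\hat Q=Q$ with probability at least $1-C/N$. It satisfies (4.1) with $D=0$ if $\mathcal E\ge C_0\ell k^2R$, and with $D=p^2R$ if $\mathcal E\ge C_0\ell p\sqrt R$.*

*(ii) Let $k\le K\le p$, $R$ and $\mathcal E$ be fixed positive powers of $n$, up to rounding. Let $pR\le n$, $N=3n$ and $\mathcal E\le n^{-\varepsilon}\mathcal E_{\rm comp}$ for some $\varepsilon>0$. Assume $\mathrm{PC}_2$ if $K=p$, and $\mathrm{PC}_d$ for every $d$ otherwise. Then no randomized polynomial time test of standard white noise against $\mathcal P$ is uniformly consistent.*

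Frequency specificity therefore narrows the computational gap. For $K=k\le\sqrt p$,
$$\mathcal E_{\rm comp}/\mathcal E_{\rm stat}=k/\sqrt{\min(R,k)}.$$
This ratio decreases from the sparse principal component value $k$ and stops at $\sqrt k$. For $K=p$, the gap closes once $R\ge(p/k)^2$.

## 5 Discussion

Estimating one projection per frequency is optimal when the energy exceeds $kR\ell$. Well below $kR$ the projections are lost, but detection and dating may remain possible with a filter that is only weakly correlated with the increment.

The results have limitations. The boundaries between regimes are determined only up to the factor $\ell$. Assumption 1 excludes the heavy tails and pervasive factors that Zhang and Chan (2023) allow. Our least favorable increments are indefinite, so the lower bounds are not claimed for smaller classes such as positive semidefinite changes.

Two computational questions remain open. One is the best localization error in polynomial time when detection is easy. The other is whether $\mathrm{PC}_2$ suffices in Theorem 4(ii) for every $K$.

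## Supplementary Material

We repeatedly use the following fact. If two centered Gaussian laws have covariance matrices $\Sigma,\Sigma'$ with eigenvalues in $[M^{-1},M]$, then
$$\mathrm{KL}\le C\|\Sigma-\Sigma'\|_F^2,\qquad\mathrm{TV}\le C\|\Sigma-\Sigma'\|_F.\tag{S.1}$$
The first bound follows from $x-1-\log x\le C(x-1)^2$ on $[M^{-2},M^2]$, and the second from Pinsker's inequality.

### S1 Upper bounds

Since $R_{\max}\ge1$, we have $b_1\ge n/250$ and $R_{\max}\le b_1/4$. For a given $(t_0,b)$, enlarge each of the seven windows by $R_{\max}$ on both sides. The enlarged windows contain all the observations used and are at least $n/500$ apart.

By Assumption 1(iii) and (S.1), their joint law is within $Cn/N^2$ in total variation of the product of their laws. There are at most $CN/n$ pairs $(t_0,b)$. At a total cost of $C/N$, we may therefore analyze each pair as if its windows were independent.

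Call $(t_0,b)$ *regular* in either of two cases:

- $(t_0-8b,t_0+8b]$ lies in one segment, in which case put $g=0$;
- $|t_0-\tau_q|\le b/2$ for some $q$, in which case put $g=g_q$.

Fix a regular pair and write $\xi_i=\hat g_i-g^{[R]}$. Below, "with high probability" means with failure probability at most $C(pN)^{-4}$. This permits a union bound over all pairs and candidates.

**Lemma S1.** *For a deterministic filter $w$ and an interval $I$, let $T_I=\sum_{t\in I}\{Z_t(w)-\mathbb EZ_t(w)\}$. Then $\mathbb ET_I^4\le C|I|^2\|w\|_2^4$. With probability at least $1-2e^{-x}$,*
$$|T_I|\le2M\big(\|w\|_2\sqrt{|I|x}+\|w\|_\infty x\big).$$

*Proof.* The sum is a quadratic form whose matrix has block $w_m$ at position $(t,t-m)$ for $t\in I$. Its squared Frobenius norm is $|I|\|w\|_2^2$. It is a section of the block Toeplitz operator with symbol $w$, so its operator norm is at most $\|w\|_\infty$.

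Thus $T_I$ has the law of $\sum_j\lambda_j(z_j^2-1)$, with independent standard normal $z_j$, $\|\lambda\|_2\le M\sqrt{|I|}\|w\|_2$ and $\|\lambda\|_\infty\le M\|w\|_\infty$. Such a sum has fourth moment at most $C\|\lambda\|_2^4$. It exceeds $2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Example 2.12). Apply this to both signs. ∎

Hence, for a deterministic filter $w$ of order $R$, with probability at least $1-4e^{-x}$,
$$|\langle w,\xi_i\rangle|\le C\big(\|w\|_2\sqrt{x/n}+\|w\|_\infty x/n\big).\tag{S.2}$$
For $x\asymp\ell$ the right side is at most $C\|w\|_2\sqrt{\ell/n}$, because $R\ell\le n$.

**Lemma S2.** *For fixed $s\le p$ and a fixed set $S$ of size $K$, with high probability,*
$$\sup_\omega\rho(\xi_1(\omega),s)\le C\Big(\sqrt{\frac{sR\ell}n}+\frac{sR\ell}n\Big),\qquad\|\xi_{1,S}\|_2^2\le C\,\frac{K^2R+\ell}n.$$

*Proof.* For a unit vector $\gamma$, we have $\gamma^H\xi_1(\omega)\gamma=\langle w,\xi_1\rangle$, where $w_m=\operatorname{Re}(\gamma\gamma^He^{\mathrm im\omega})$ for $|m|<R$. Here $\|w\|_2^2\le2R$ and $\|w\|_\infty\le2R$.

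Restrict $\gamma$ to $1/4$-nets of the $s$-sparse unit spheres, which have at most $p^s9^{2s}$ points in all. This loses a factor of at most 2. By Bernstein's inequality for trigonometric polynomials, restricting $\omega$ to $8R$ equispaced points loses at most another factor of 2. Now apply (S.2) with $x=Cs\ell$.

The filters of order $R$ supported on $S\times S$ form a space of dimension at most $K^2R$. Split it into at most $1+K^2R/\ell$ orthogonal subspaces of dimension at most $\lceil\ell\rceil$. Apply (S.2) with $x=C\ell$ on a $1/2$-net of the unit sphere of each. Every projection of $\xi_1$ then has squared norm at most $C\ell/n$, and summing gives the second bound. ∎

For a normalized candidate, write $\mu(w)=\langle w,g\rangle$.

**Lemma S3.** *The following hold with high probability when $C_2$ is large enough. The constant $c$ does not depend on $C_2$.*

*(a) Let $\kappa_{k,K,R}(g)\ge\kappa$. Candidate (P) has $\mu\ge\kappa/4$ if $\mathcal E\ge C_2\ell kR$. Candidate (T) has $\mu\ge\kappa/4$ if $\mathcal E\ge C_2\ell k^2R$.*

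*(b) Let $\kappa\le M$ and $\|g_S^{[R]}\|_2\ge\kappa$ for some set $S$ of size $K$. Put $\sigma=K\sqrt{R/n}$ and $\mu_0=\kappa^2/(\kappa+\sigma)$. Suppose that $\mathcal E\ge C_2\ell K^{3/2}\sqrt R$, or that $K=p$ and $\mathcal E\ge C_2\ell p\sqrt R$. Then candidate (S) has $\mu\ge c\mu_0$, and $\|g^{[R]}_{\hat S}\|_2\ge c\kappa$.*

*Proof.* (a) Since $\kappa\le M$, either condition implies $2kR\ell\le n$. Lemma S2 then gives $\rho(\xi_1(\omega),k)\le\eta_k$ and $\rho(\xi_1(\omega),2)\le\eta_2$ for all $\omega$. For (P), at every frequency,
$$\operatorname{tr}(hg^{[R]})\ge\tfrac12\|h\|_F^2,\qquad\|h\|_F\ge\rho(g^{[R]},k)-3\eta_k.$$
By (3.1) and Minkowski's inequality,
$$\mu\ge\tfrac12(\operatorname{ave}\|h\|_F^2)^{1/2}\ge(\kappa-3\eta_k)/2\ge\kappa/4.$$

For (T), the entries of $\xi_1(\omega)$ have modulus at most $\eta_2$, and those of $h-g^{[R]}$ at most $3\eta_2$. The same inequalities therefore hold with $k\eta_2$ in place of $\eta_k$.

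(b) For $|U|=K$, put
$$a_U=\|g_U^{[R]}\|_2,\qquad\Phi(U)=\frac{\langle\hat g_{1,U},g^{[R]}\rangle}{\|\hat g_{1,U}\|_2+\sigma}.$$
We have $a_S\ge\kappa\ge\sqrt{C_2\ell/n}$. By (S.2), the numerator of $\Phi(S)$ is at least $a_S^2/2$. By Lemma S2, its denominator is at most $C(a_S+\sigma)$. Thus $\Phi(S)\ge c\mu_0$. The candidate satisfies $\mu\ge\Phi(\hat S)$ whenever $\Phi(\hat S)>0$. This settles the case $K=p$, where $\hat S=S$.

In the other case $K\ell\le n$. Condition on the first pair of windows, and apply (S.2) to $\xi_2$ with $x=5K\ell$. Uniformly in $U$, the criterion (3.2) differs from $\Phi(U)$ by at most
$$C\sqrt{\frac{K\ell}n}+C\,\frac{K\ell}n\cdot\frac{\|\hat g_{1,U}\|_\infty}{\|\hat g_{1,U}\|_2+\sigma}.$$
If $KR\ell\le n$, the last ratio is at most $\sqrt{2R}$. Otherwise Lemma S2 bounds its numerator by $CKR\ell/n$, so the ratio is at most $C\ell\sqrt{R/n}\le C$. In both cases the whole expression is at most $C\sqrt{K\ell/n}$.

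Moreover,
$$n\mu_0^2\ge\tfrac14\min\{\mathcal E,\ \mathcal E^2/(K^2R)\},\tag{S.3}$$
and the right side is at least $C_2K\ell/4$. Hence $\Phi(\hat S)\ge c\mu_0$, with a smaller $c$.

It remains to bound $a_{\hat S}$. If $\sigma\le\kappa$, the Cauchy–Schwarz inequality gives $a_{\hat S}\ge\Phi(\hat S)\ge c\kappa/2$. If $\sigma>\kappa$, the numerator of $\Phi(\hat S)$ is at least $c\sigma\mu_0\ge c\kappa^2/2$. On the other hand, (S.2) and $\|g\|_\infty\le M$ give, uniformly in $U$,
$$\langle\hat g_{1,U},g^{[R]}\rangle\le2a_U^2+CK\ell/n.$$
Since $K\ell/n\le\kappa^2/C_2$, the claim follows. ∎

**Proof of Theorem 1.** By Parseval's identity, Assumption 2 gives $\|g^{[R]}_{q,S}\|_2\ge\kappa$ for some set $S$ of size $K$. Lemma S3 and (S.3) show that each regular pair near $\tau_q$ has a candidate $w^*$ of order $R$ with
$$\mu(w^*)>12\zeta,\qquad R+\mu(w^*)^{-2}\le C\epsilon(D).$$

The third pair of windows is independent of the candidates. By Lemma S1, each $\bar Z_3^\pm(w)$ is within $\zeta$ of its conditional mean with high probability. Thus $w^*$ is accepted. Every accepted candidate at a regular pair has $\mu\ge8\zeta$ and $3\mu/4\le\hat\mu\le5\mu/4$.

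It follows that the center nearest to each $\tau_q$ is flagged, and that every flagged center is less than $8b_1$ from a change point. Since $n\ge200b_1$, we get $\hat Q=Q$. For the $q$-th group, Step 3 uses one of at most 16 deterministic centers, each regular at scale $20b_1$. It suffices to analyze one of them.

Condition on the six outer windows, and write $\mu=\mu(\hat w)$ and $\tau=\tau_q$. The selection rule gives $\hat R+\mu^{-2}\le C\epsilon(D)$. For $u\in I_0$, the mean of $Z_u-\hat z$ is at most $-3\mu/8$ if $u\le\tau-\hat R$, and at least $3\mu/8$ if $u>\tau+\hat R$.

Let $T_j^-$ and $T_j^+$ be the centered sums of $Z_u$ over $(\tau-\hat R-j,\tau-\hat R]$ and $(\tau+\hat R,\tau+\hat R+j]$, for those $j\ge0$ that keep the interval in $I_0$. Put
$$\Xi=\max_{\pm,\,j}\{|T_j^\pm|-\mu j/8\}\ge0.$$
Then $V(\tau)\le\Xi$. If $|t-\tau|=2\hat R+j$ with $j>0$, one of these intervals appears in $V(t)$, and so $V(t)\ge\mu j/4-\Xi$. Hence
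$$|\hat\tau_q-\tau|\le2\hat R+8\Xi/\mu.$$

An initial interval of length at most $2^i$ is a union of dyadic intervals with distinct lengths. Lemma S1 therefore gives
$$\Big(\mathbb E\max_{j\le2^i}|T_j^\pm|^4\Big)^{1/4}\le C\sum_{l=0}^i2^{l/4}2^{(i-l)/2}\le C2^{i/2}.$$
Applying Markov's inequality to each range $2^{i-1}<j\le2^i$ yields
$$\mathbb P(\Xi>x/\mu)\le C\sum_{i\ge0}\frac{4^i}{(x/\mu+\mu2^i)^4}\le Cx^{-2}.$$
This proves (4.1). ∎

**Proof of Theorem 4(i).** The preceding proof needs only one candidate with $\mu>12\zeta$. Lemma S3 supplies it at the thresholds $k^2R$ and $p\sqrt R$, with the stated values of $D$.

At the threshold $K^2\sqrt R$, one of the $K^2$ entries of $g_S^{[R]}$ has $L_2$ norm at least $\kappa/K$. Apply Lemma S3(b) to a set of two series containing that entry, with $\kappa/K$ in place of $\kappa$. ∎

**Proof of the positive statements in Theorem 3.** Use the windows of Step 3. If $\mathcal E\ge C_0\ell kR$, the vectors in (P) satisfy $|\hat\gamma^Hg^{[R]}\hat\gamma|\ge\rho(g^{[R]},k)-2\eta_k$, which gives (i).

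Under the same condition, let $\hat S$ maximize $\operatorname{ave}\rho(\hat g_{1,S},k)^2$ over $|S|=K$. Then $\|g^{[R]}_{\hat S}\|_2\ge\kappa-2\eta_k$. The other case of (ii) is Lemma S3(b). ∎

### S2 Increments built from frequency bands

Assumption 3 is in force from here on. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. For $J\le R$, split $[0,\pi)$ into $J$ equal bands and put $\psi_j(\omega)=\psi(J|\omega|/\pi-j+1)$. Consider
$$g=\sum_{j=1}^J(\psi_jB_j+\psi_j^2B_j'),\qquad\|B_j\|_F+\|B_j'\|_F\le\bar\theta\le1/2,\tag{S.4}$$
where $B_j$ and $B_j'$ are real and symmetric.

For $n\le t\le2n$, let $P_{g,t}$ be the law of $N-t$ standard white observations followed by $t$ observations from an independent stationary process with spectrum $I+g$.

Let $T=4n+1$, and let $e_1,\dots,e_T$ be the real orthonormal Fourier basis of $\mathbb R^T$, with frequencies $\omega_l\in[0,\pi)$. Each band contains at most $m=\lfloor7n/J\rfloor$ basis vectors. Define the stationary circular process
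$$X_u^\circ=\sum_le_l(u)F_l,\qquad F_l\sim N(0,I+g(\omega_l))\ \text{independently}.$$
Let $P^\circ_{g,t}$ be $P_{g,t}$ with its last segment replaced by $X_1^\circ,\dots,X_t^\circ$.

**Lemma S4.** *(a) $P_{g,t}$ satisfies Assumption 1, and $\mathrm{TV}(P_{g,t},P^\circ_{g,t})\le1/n$.*

*(b) There is an absolute constant $c_0>0$ with the following property. Suppose that $g$ involves at most $K$ series, that $\rho(B_j+B_j',k)\ge\theta$ for at least $J_1$ indices $j$, and that $J\le c_0R(\theta/\bar\theta)^2$. Then $\kappa_{k,K,R}(g)\ge(\theta/3)\sqrt{J_1/J}$.*

*Proof.* (a) The eigenvalues of $I+g$ lie in $[1/2,3/2]$. Integration by parts bounds the Fourier coefficients by $\|g_u\|_F\le C_r(J/|u|)^r$ for every integer $r$. Since $J/n\le n^{-1/a}$, a large $r$ gives Assumption 1(iii).

At a lag $|u|\le2n$, the two autocovariances differ by $\sum_{i\ne0}g_{u+iT}$. This has Frobenius norm at most $C_r'(J/n)^r$. Now use (S.1).

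(b) The function $g$ is $C\bar\theta J$-Lipschitz. The normalized Fejér kernel has mass at most $C/(Rx)$ outside $[-x,x]$. Taking $x=(JR)^{-1/2}$ gives
$$\|g^{[R]}-g\|_\infty\le C\bar\theta\sqrt{J/R}\le\theta/4.$$
Since $J\le R/4$, each set $\{\psi_j=1\}$ contains a fraction at least $1/(4J)$ of $\Omega_R$. On $J_1$ of these sets, $\rho(g^{[R]},k)\ge3\theta/4$. ∎

Both conclusions also hold for the *flat profile* $J=1$, $\psi_1\equiv1$, with no condition on $R$, because $g$ is then constant.

### S3 Statistical lower bounds

Let $k',K',p'$ be the integer parts of $k/2,K/2,p/2$. Put $\theta=3\kappa$ and $J=\lfloor c_0R/2\rfloor$. If this is zero, use the flat profile. In either case $J\asymp R$.

We draw the increment from the following prior.

1. Choose independent uniform $K'$-subsets $S_1\subseteq\{1,\dots,p'\}$ and $S_2\subseteq\{p'+1,\dots,2p'\}$.
2. Given these, draw $u_1,v_1,\dots,u_J,v_J$ independently. The vector $u_j$ has independent symmetric entries $\pm k'^{-1/2}$ on a uniform $k'$-subset of $S_1$ and is zero elsewhere. The vector $v_j$ is drawn in the same way from $S_2$.
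3. In (S.4), take $B_j=\theta(u_jv_j^\top+v_ju_j^\top)$ and $B_j'=0$.

Here $\rho(B_j,k)=\theta$ and $\bar\theta=\sqrt2\,\theta$. By Lemma S4, every $P_{g,t}$ belongs to $\mathcal P$. Let $\Delta(t)$ be the Kullback–Leibler divergence of the mixture law of $X_1^\circ,\dots,X_t^\circ$ from standard white noise.

**Lemma S5.** *(a) $\Delta(T)\le C\mathcal E$, and the same bound holds conditionally on $g$.*

*(b) If $\mathcal E\le ckR$, then $\Delta(T)\le C\mathcal E^2/(K^2R)$, and the same bound holds conditionally on $(S_1,S_2)$.*

*(c) If also $\mathcal E\le cK^{3/2}\sqrt R$, then $\Delta(T)\le C\mathcal E^2/(p^2R)$.*

*Proof.* Part (a) follows from (S.1) and convexity. For the other parts, we bound the divergence by the logarithm of the second moment of the likelihood ratio.

Let $A,\tilde A$ be symmetric matrices of norm less than 1. The likelihood ratios of $N(0,I+A)$ and $N(0,I+\tilde A)$ against $N(0,I)$ have inner product $\det(I-A\tilde A)^{-1/2}$.

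Take two independent draws from the prior, marking the second by a tilde, and put $y_j=(u_j^\top\tilde u_j)(v_j^\top\tilde v_j)$. The matrix $B_j\tilde B_j$ has two eigenvalues equal to $\theta^2y_j$, and the rest vanish. The second moment is therefore
$$\mathbb E\prod_{j=1}^J\prod_l\{1-\theta^2\psi_j(\omega_l)^2y_j\}^{-1}.$$

Condition on the four sets $S_i,\tilde S_i$. The $y_j$ are then independent and symmetric. As a power series in $y_j$, the inner product has nonnegative coefficients dominated by those of $(1-\theta^2y_j)^{-m}$. For $|x|\le1/2$, Taylor's theorem gives
$$\tfrac12\{(1-x)^{-m}+(1+x)^{-m}\}\le1+m^2x^2e^{6m|x|}.$$
Put $\beta=m\theta^2\le C\mathcal E/R$, $\varrho_1=u_j^\top\tilde u_j$ and $\varrho_2=v_j^\top\tilde v_j$. Using $2|y_j|\le\varrho_1^2+\varrho_2^2$ and independence, band $j$ contributes at most
$$1+\beta^2\prod_{i=1}^2\mathbb E\big(\varrho_i^2e^{3\beta\varrho_i^2}\big).$$

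Suppose the supports of $u_j$ and $\tilde u_j$ share $o\le k'$ points. Then $\varrho_1=z\sqrt o/k'$, where $z$ is sub-Gaussian with variance proxy 1. The condition $\mathcal E\le ckR$ ensures $\beta\le k'/24$. Given $o$, the expectation is therefore at most
$$(o/k'^2)\,\mathbb E(z^2e^{z^2/8})\le Co/k'^2.$$
With $H_i=|S_i\cap\tilde S_i|$, the conditional mean of $o$ is $H_1k'^2/K'^2$. The same argument applies to $\varrho_2$. Multiplying over the bands, the conditional second moment is at most
$$\exp(sH_1H_2),\qquad s=C\mathcal E^2/(K^4R).$$
Since $H_i\le K'$, this proves both assertions of (b).

A hypergeometric variable $H$ satisfies
$$\mathbb Ee^{xH}\le\exp\{(e^x-1)\mathbb EH\}\tag{S.5}$$
by comparison with the binomial law (Hoeffding, 1963). Here $\mathbb EH_i=K'^2/p'\le K'$, and under (c) we have $sK'\le1/2$. The $H_i$ are independent, and $e^x-1\le2x$ on $[0,1]$. Two applications of (S.5) give
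$$\mathbb Ee^{sH_1H_2}\le\mathbb E\exp(2sH_1K'^2/p')\le\exp(4sK'^4/p'^2),$$
which proves (c). ∎

**Proof of Theorem 2.** Part (i) follows from $\Delta(n)\le\Delta(T)$, Lemma S5(c), Pinsker's inequality and Lemma S4(a).

For (ii), note that the mixture of circular processes is stationary. Hence $\Delta(t)-\Delta(t-1)$ equals a constant minus the differential entropy of $X_t^\circ$ given its $t-1$ predecessors. Conditioning reduces entropy, so these increments are nondecreasing. They are also nonnegative. For $1\le h\le n$, it follows that
$$\Delta(n+h)-\Delta(n)\le\frac h{2n}\Delta(T).\tag{S.6}$$

By stationarity, the left side is exactly the divergence of the mixture of $P^\circ_{g,n+h}$ from the mixture of $P^\circ_{g,n}$. Their change points are $h$ apart. Take
$$h=\lfloor n/\{1+4\Delta(T)\}\rfloor,$$
which is positive by Lemma S5(a) when $\kappa_0$ is small. The divergence is at most $1/8$. By Lemma S4(a), the corresponding mixtures over $\mathcal P$ are within $1/4+2/n$ in total variation.

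Every estimator thus errs by at least $h/2$, with probability at least $1/3$, under some configuration. Since $h\ge c\min\{n,n/\Delta(T)\}$, Lemma S5 gives the terms $\kappa^{-2}$ and $\kappa^{-2}D/\mathcal E$.

It remains to obtain the term $R$, for $R\ge2$. Put $h=\lfloor R/2\rfloor$, and let the only nonzero entry of $g$ be $g_{11}(\omega)=2\theta\cos(h\omega)$. Then $\kappa_{k,K,R}(g)\ge\theta/\sqrt2\ge\kappa$. Under $P_{g,n+h}$, the first $h$ observations after the break are still white and independent of the past. The same law therefore defines configurations in $\mathcal P$ with change points $N-n-h$ and $N-n$.

Taking the largest of the three lower bounds completes the proof. ∎

**Proof of the negative statements in Theorem 3.** Both quantities to be bounded are at most $C\theta^2$. By Lemma S4(a), we may use $P^\circ_{g,n}$ at a cost of $C\kappa^2/n$.

Let $\mathbb P$ be the joint law of the parameters and the data. Let $\mathbb Q$ be the product of the prior and white noise. We use the entropy inequality
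$$\mathbb E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\phi.\tag{S.7}$$

(i) Jensen's inequality for the Fejér kernel gives
$$\operatorname{ave}|\hat\gamma^Hg^{[R]}\hat\gamma|^2\le\frac{4\theta^2}J\sum_ju_j^\top\Pi_ju_j,\qquad\Pi_j=J\operatorname{ave}\{\psi_j^{[R]}\operatorname{Re}(\hat\gamma\hat\gamma^H)\}.$$
Each $\Pi_j$ is positive semidefinite with trace at most 1.

Under $\mathbb Q$, condition on the data and on all supports. For every unit vector $x$, the variable $\sqrt{k'}\,x^\top u_j$ is sub-Gaussian with variance proxy 1. Convexity then gives $\mathbb E\exp(k'u_j^\top\Pi_ju_j/4)\le\sqrt2$, and the signs are independent across $j$. By (S.7) and Lemma S5(a),
$$\sum_j\mathbb E_{\mathbb P}\,u_j^\top\Pi_ju_j\le C(\mathcal E+J)/k.$$
This proves the claim.

(ii) Use the prior with $K'$ replaced by $K_0=\min(K',k'J)$. It is still supported on $\mathcal P$. Put $\pi_i=J^{-1}\sum_ju_{j,i}^2$. Then
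$$\|g^{[R]}_{\hat S}\|_2^2\le2\theta^2\sum_{i\in\hat S\cap S_1}\pi_i,\qquad\mathbb E\sum_i\pi_i^2\le\frac1{K_0}+\frac1{k'J}\le\frac2{K_0}.$$

By Lemma S5(b), the divergence between $\mathbb P$ and $\mathbb Q$, restricted to $(S_1,S_2)$ and the data, is at most $C\mathcal E^2/(K_0^2R)\le CK_0$. Apply (S.7) with $\phi=|\hat S\cap S_1|\log(1+p'/K)$. By (S.5), $\log\mathbb E_{\mathbb Q}e^\phi\le K_0$. Hence
$$\mathbb E_{\mathbb P}|\hat S\cap S_1|\le CK_0/\log(ep/K).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### S4 Proof of Theorem 4(ii)

Assumption 3 holds for some $a$ and all large $n$. Fix $\delta>0$ that is small relative to $\varepsilon$ and to the exponents of the parameters, and put $\alpha=1/\log n$. All probabilistic claims below hold with probability $1-o(1)$.

*Step 1: from matrices to a time series.* Suppose we are given $Y_j=\Theta_j+W_j\in\mathbb R^{p'\times p'}$ for $j\le J$, where $J\le CRn^{-\delta}$ and the $W_j$ are independent standard Gaussian matrices. Smaller matrices are padded with fresh noise.

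For band $j$, draw a standard Gaussian matrix $U_j$ with $p'$ columns and one row for each Fourier basis vector in the band. Put
$$s=\tfrac15\sqrt{J/n},\qquad A_j=s\operatorname{diag}\{\psi_j(\omega_l)\}U_j.$$
Since $p\le n/J$, the usual bound on Gaussian singular values gives $\max_j\|A_j\|\le1$, except with probability at most $Je^{-n/(2J)}$. With fresh Gaussian noise $W_j'$, set
$$V_j=A_jY_j+(I-A_jA_j^\top)^{1/2}W_j'.$$
This way of completing the noise is also used by Brennan and Bresler (2020).

Given $U_j$, the matrix $V_j-A_j\Theta_j$ is standard Gaussian. Up to an $o(1)$ error in total variation, the rows of $(U_j,V_j)$ are therefore the coefficients $F_l$ of Section S2, with
$$B_j=s\begin{pmatrix}0&\Theta_j\\\Theta_j^\top&0\end{pmatrix},\qquad B_j'=s^2\begin{pmatrix}0&0\\0&\Theta_j^\top\Theta_j\end{pmatrix}.$$
Add one noise coordinate if $p$ is odd. We can thus simulate $P^\circ_{g,n}$ in polynomial time. It is white noise when all the $\Theta_j$ vanish.

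Suppose that for some $k_1\le\min\{k',C\sqrt p\,n^{-\delta/2}\}$ the following hold:

- the $\Theta_j$ together occupy at most $K'$ rows and $K'$ columns;
- at least $J_1$ of them contain a $k_1\times k_1$ submatrix with all entries equal to $\alpha$;
- $\max_j\|\Theta_j\|_F\le\alpha k_1\log^2n$.

Then Lemma S4 applies with $\theta=s\alpha k_1$ and $\bar\theta=3\theta\log^2n=o(1)$. It gives
$$n\,\kappa_{k,K,R}(g)^2\ge\alpha^2k_1^2J_1/225.$$
The output is therefore within $o(1)$ in total variation of a member of $\mathcal P$, provided that
$$k_1^2J_1\ge n^{-\varepsilon/2}\mathcal E_{\rm comp}.\tag{S.8}$$

*Step 2: from a hypergraph to a Gaussian tensor.* Take an instance of $\mathrm{PC}_d$ with $d\nu$ vertices and clique size $dr$, where $\nu$ and $r$ are of the order of positive powers of $n$. Split the vertices into $d$ equal parts, and keep the edges that meet every part.

Following the idea of Ma and Wu (2015), replace each present edge by a draw from $N(\alpha,1)$. Replace each absent edge by a draw from the density proportional to $(2\varphi_0-\varphi_\alpha)_+$, where $\varphi_x$ is the $N(x,1)$ density. The discarded negative part has mass at most $e^{-c\log^2n}$, so a fair bit becomes $N(0,1)$ up to an error of that order.

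Up to $o(1)$ in total variation, we obtain a standard Gaussian tensor under the null hypothesis. Under the alternative its mean is $\alpha\,x_1\circ\dots\circ x_d$, where $\circ$ is the outer product and each $x_i\in\{0,1\}^\nu$ has $(1+o(1))r$ ones.

*Step 3: the case $K=p$.* If $\sqrt R$ is at least of order $p/k$, then $\mathcal E_{\rm comp}\asymp\mathcal E_{\rm stat}$ and Theorem 2(i) applies. Otherwise take $d=2$ and
$$G=\lfloor\sqrt R\,n^{-\delta}\rfloor,\qquad k_1=\lfloor n^{-\delta}\min(k,\sqrt{p/G})\rfloor,\qquad\nu=Gp',\qquad r=2Gk_1.$$
The clique is polynomially smaller than $\sqrt\nu$, and $k_1$ grows polynomially.

Cut the $\nu\times\nu$ matrix into $J=G^2$ tiles of size $p'\times p'$, and assign one tile to each band. Each group of $p'$ rows or columns contains between $k_1$ and $3k_1$ clique vertices. The conditions of Step 1 hold with $J_1=J$, and $k_1^2J\ge cn^{-4\delta}\mathcal E_{\rm comp}$. This gives (S.8).

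*Step 4: general $K$.* Define exponents $a_1,a_2$ by
$$\min\{K^2,p,k^2\sqrt R\}\asymp n^{a_1},\qquad R\asymp n^{a_2},$$
so that $\mathcal E_{\rm comp}\asymp n^{a_1+a_2/2}$. Take
$$d_i=\lfloor a_i/\delta\rfloor-1,\qquad d=2d_1+d_2,\qquad\nu=\lfloor n^\delta\rfloor,\qquad r=\lfloor\nu^{1/2-1/d}\rfloor.$$

Merge the modes of the tensor into three groups of $d_1$, $d_1$ and $d_2$ modes. This gives $J=\nu^{d_2}$ square matrices of size $\nu^{d_1}\le p'$, with means $\alpha z_jxy^\top$ for binary vectors $x,y,z$. Both $x$ and $y$ have $(1+o(1))r_1$ ones, where $r_1=r^{d_1}\le n^{(a_1-\delta)/2}=o(K)$. The number $|z|$ of ones in $z$ satisfies
$$|z|\le\sqrt J,\qquad r_1^2|z|\asymp\nu^{d/2-1}\ge cn^{-4\delta}\mathcal E_{\rm comp}.$$

If $r_1$ exceeds $k$, the sparse norm sees only part of each matrix. We therefore spread each matrix over several bands. Put $G=\lceil r_1/k\rceil$ and $k_1=\lfloor r_1/(2G)\rfloor$. Then $k_1$ grows polynomially and obeys the bound in Step 1.

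Assign the rows and the columns independently and uniformly to $G$ groups. Each row group contains between $k_1$ and $3k_1$ ones of $x$, and likewise for the columns and $y$. For each of the $G^2$ blocks, shift the band index cyclically by an independent uniform amount. This only permutes entries, so the noise remains standard Gaussian.

The number of nonzero blocks received by a given band is binomial. Its mean is $G^2|z|/J\le G^2/\sqrt J\le C$, because
$$G\le1+CR^{1/4}n^{-\delta/2},\qquad J\ge cRn^{-2\delta}.$$
Hence no band receives more than $\log^2n$ nonzero blocks. Consequently $\|\Theta_j\|_F\le3\alpha k_1\log n$ for all $j$, and the number of bands that receive such a block is $J_1\ge G^2|z|/\log^2n$. Thus $k_1^2J_1\ge c\,r_1^2|z|/\log^2n$, which gives (S.8).

In both cases the reduction sends the null hypergraph to white noise and the planted hypergraph to a mixture over $\mathcal P$, up to $o(1)$ in total variation. A uniformly consistent polynomial time test would contradict $\mathrm{PC}_d$. ∎
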